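# The Limit of Sphere Packing for Multiple-Access Channels under Non-Signaling Assistance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nazari, Pradhan and Anastasopoulos obtain their sphere packing bound for the two-user discrete memoryless multiple-access channel from an inequality that involves the frequencies of all joint types in a code. We determine how far this inequality can be improved by arguments that remain valid when the terminals share a non-signaling correlation. We prove a stronger inequality and construct codes that meet it. At all positive rates, it gives the exact reliability function of non-signaling codes of constant composition. It gives that of all non-signaling codes whenever its value does not exceed the sum rate. The formula is an optimization over a function of the joint input distribution. For channels with positive entries, near a nondegenerate boundary point with a unique optimal input distribution, it reduces to Haroutunian's exponent with some individual rates raised by the exponent itself. For the binary adder channel, we find an open set of rates on which Haroutunian's exponent is infinite while the non-signaling exponent is finite and explicit.

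## I. Introduction

A converse theorem uses only some of the properties of a code. To learn how much a style of converse can yield, one can admit every scheme that has those properties and find the best performance in the larger class. This paper does so for sphere packing on a two-user discrete memoryless multiple-access channel (DM-MAC).

The channel is a stochastic matrix $W:\mathcal X\times\mathcal Y\to\mathcal Z$ on finite alphabets, with $W^n(\mathbf z|\mathbf x,\mathbf y)=\prod_tW(z_t|x_t,y_t)$. Write $R=(R_X,R_Y)$ and $R_\Sigma=R_X+R_Y$. For a distribution $V$ on $\mathcal X\times\mathcal Y\times\mathcal Z$, consider the inequalities
$$I_V(X\wedge Z|Y)\ge R_X,\qquad I_V(Y\wedge Z|X)\ge R_Y,\qquad I_V(XY\wedge Z)\ge R_\Sigma. \tag{1}$$
By the theorem of Ahlswede and Liao (see [10]), the capacity region is the convex closure of the rates that satisfy (1) for some $V=PW$ with $P$ a product distribution.

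Lower bounds on the error exponent come from random coding, as in Liu and Hughes [4], and from structured codes [5]. Haroutunian [2] proved the upper bound
$$E_{sp}(R)=\sup_P\ \inf\{D(V_{Z|XY}\|W|P):\ V_{XY}=P,\ V\text{ violates (1)}\}, \tag{2}$$
where $P$ ranges over all joint distributions. The usual statement also admits those $V$ that meet one of the inequalities with equality. The two versions agree at their points of continuity.

Nazari, Pradhan and Anastasopoulos [1] prove the inner bound in (2) for a code whose dominant joint type is $P$. Their proof first gives an inequality that depends on how many codeword pairs have each joint type [1, Appendix A.1]. It then discards every type except the dominant one. We ask whether the discarded types can give a better bound, and how much better.

The inequality remains true if the encoders and the decoder share a non-signaling (NS) correlation, so NS codes are a natural test of its strength. For one sender, Matthews [6] showed that NS codes attain the hypothesis testing converse, whose exponent is the sphere packing exponent [7]. For the MAC, Fawzi and Fermé [8] described NS codes by a linear program. They also showed that the union of the regions (1), over all $V=PW$, is an outer bound on the assisted capacity region. Yao and Jafar [9] have since determined that capacity region. The success probability guaranteed by their scheme carries a factor $1-1/n$, so that guarantee gives no exponent. We know of no earlier determination of the assisted reliability function of the MAC.

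Our main result strengthens the inequality of [1] and shows that NS codes attain the stronger form. This holds at all positive rates for constant composition codes, and for arbitrary codes when the bound is at most $R_\Sigma$. The answer can be smaller than (2), unlike in the single-user case, and the difference comes from the non-dominant types.

We do not determine the unassisted reliability function. In particular, [1, Theorem 2] and [3] use a Markov condition $X-U-Y$ that rests on the product structure of ordinary codes. Our results do not limit arguments of that kind.

Section II gives the definitions, and Section III states the main result. Section IV derives closed forms and an example. The longer proofs are in the Appendix.

## II. Preliminaries

Logarithms are to base 2, rates are positive, and $d$ denotes total variation distance. For a distribution $V$ on $\mathcal X\times\mathcal Y\times\mathcal Z$, put
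$$I(V)=I_V(XY\wedge Z),\qquad D(V)=D(V_{Z|XY}\|W|V_{XY}).$$
The type class of an $n$-type $Q$ is $\mathcal T_Q$. If $V$ is an $n$-type and $\mathbf z$ has type $V_Z$, let
$$V(\mathbf z)=\{(\mathbf x,\mathbf y):(\mathbf x,\mathbf y,\mathbf z)\in\mathcal T_V\}.$$
There are at most $K=(n+1)^{|\mathcal X||\mathcal Y||\mathcal Z|}$ such types.

The symbol $\doteq$ means equality up to a factor polynomial in $n$, uniformly in the types. If $p$ is a permutation invariant distribution on $\mathcal X^n\times\mathcal Y^n$, the standard estimates [10, Ch. 2] give
$$p(V(\mathbf z))\doteq p(\mathcal T_{V_{XY}})2^{-nI(V)},\qquad \sum_{\mathcal T_V}p(\mathbf x,\mathbf y)W^n(\mathbf z|\mathbf x,\mathbf y)\doteq p(\mathcal T_{V_{XY}})2^{-nD(V)}. \tag{3}$$

**Definition 1.** An $(n,M_X,M_Y)$ *NS code* is a conditional distribution $\Pi(\mathbf x,\mathbf y,\hat\imath,\hat\jmath\,|\,i,j,\mathbf z)$, with $i,\hat\imath\in\{1,\dots,M_X\}$ and $j,\hat\jmath\in\{1,\dots,M_Y\}$, such that

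- its sum over $\mathbf x$ does not depend on $i$;
- its sum over $\mathbf y$ does not depend on $j$;
- its sum over $(\hat\imath,\hat\jmath)$ does not depend on $\mathbf z$.

Its average error probability is
$$e=1-\frac1{M_XM_Y}\sum_{i,j,\mathbf x,\mathbf y,\mathbf z}W^n(\mathbf z|\mathbf x,\mathbf y)\,\Pi(\mathbf x,\mathbf y,i,j|i,j,\mathbf z).$$
Its *input distribution* $p$ is the law of $(\mathbf x,\mathbf y)$ under uniform messages. The code has *constant composition* if $\mathbf x$ and $\mathbf y$ each have a fixed type under $p$.

**Definition 2.** $E_{ns}(R)$ is the supremum of $\liminf-\frac1n\log e$ over sequences of NS codes with $\liminf\frac1n\log M_X\ge R_X$ and $\liminf\frac1n\log M_Y\ge R_Y$. The same supremum over constant composition NS codes is $E_{cc}(R)$, and over ordinary codes it is $E^*_{av}(R)$.

An ordinary code is an NS code. Keeping only the most frequent type in each codebook changes its sizes and its error probability by at most polynomial factors. Hence $E^*_{av}\le E_{cc}\le E_{ns}$.

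The next lemma is the linear program of Fawzi and Fermé [8], in a different normalization.

**Lemma 1.** Let $M_X,M_Y\ge2$. An NS code with input distribution $p$ and error probability $e$ exists if and only if, for each $\mathbf z$, there are functions $f=f_{\mathbf z}$, $g=g_{\mathbf z}$, $h=h_{\mathbf z}$ on $\mathcal X^n\times\mathcal Y^n$ with
$$0\le f\le\min\{g,h\},\qquad g+h-f\le p, \tag{4}$$
$$\sum_{\mathbf y}g=M_Y\sum_{\mathbf y}f,\quad \sum_{\mathbf x}p=M_X\sum_{\mathbf x}g,\quad \sum_{\mathbf x}h=M_X\sum_{\mathbf x}f,\quad \sum_{\mathbf y}p=M_Y\sum_{\mathbf y}h, \tag{5}$$
$$e=\sum_{\mathbf x,\mathbf y,\mathbf z}W^n(\mathbf z|\mathbf x,\mathbf y)\,(p-f_{\mathbf z})(\mathbf x,\mathbf y). \tag{6}$$
The code can be chosen so that all message pairs have the same error probability.

*Proof.* See Appendix A.1. ∎

By the last sentence of the lemma, our results on NS codes hold for maximal error as well.

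## III. Main Result

We first record how often each joint type is used.

**Definition 3.** A *spectrum* is a function $c:\mathcal P(\mathcal X\times\mathcal Y)\to[0,\infty]$ that vanishes somewhere. It has *fixed marginals* if all $Q$ with $c(Q)<\infty$ have the same pair of marginals. Given $c$, put
$$m(V)=c(V_{XY})+I(V).$$

Here $2^{-nc(Q)}$ stands for the probability of the joint type $Q$. In the notation of [1], $c(Q)=R_\Sigma-R(\mathcal C,Q)$, and the dominant types are the zeros of $c$. By (3), $m(V)$ is the exponent of $p(V(\mathbf z))$.

Each pair that is decoded correctly at $\mathbf z$ must be accompanied by $M_Y$ times as much input probability on pairs with the same $\mathbf x$. Those pairs must in turn be accompanied by $M_X$ times as much probability on pairs with the same $\mathbf y$ as theirs. The following definition expresses this two-step requirement.

**Definition 4.** $V$ is *covered* if there are distributions $A,A',B,B'$ on $\mathcal X\times\mathcal Y\times\mathcal Z$ such that
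$$A_{XZ}=V_{XZ},\quad A'_{YZ}=A_{YZ},\quad m(A)\le m(V)-R_Y,\quad m(A')\le m(V)-R_\Sigma, \tag{7}$$
$$B_{YZ}=V_{YZ},\quad B'_{XZ}=B_{XZ},\quad m(B)\le m(V)-R_X,\quad m(B')\le m(V)-R_\Sigma. \tag{8}$$
With $\inf\emptyset=\infty$, the exponent of the spectrum is
$$E(c,R)=\inf\{c(V_{XY})+D(V):\ V\text{ is not covered}\}.$$

**Lemma 2.** A covered $V$ satisfies (1) after $c(V_{XY})$ is added to each left side.

*Proof.* Use $m(A)\ge I_V(X\wedge Z)$, $m(B)\ge I_V(Y\wedge Z)$ and $m(A')\ge0$ in (7) and (8). ∎

The three inequalities of Lemma 2 are, up to the treatment of equality, the ones used in [1, Appendix A.1]. They do not involve $c$ at any type other than $V_{XY}$. Conditions (7) and (8) do, and they leave no room for further improvement.

**Theorem 1.** For every DM-MAC and all $R_X,R_Y>0$,
$$E_{cc}(R)=\sup_{c\text{ with fixed marginals}}E(c,R), \tag{9}$$
$$\min\Big\{\sup_cE(c,R),\ R_\Sigma\Big\}\ \le\ E_{ns}(R)\ \le\ \sup_cE(c,R). \tag{10}$$

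*Proof.* The upper bounds are proved in Appendix A.2, and the lower bounds in Appendix A.3. ∎

Thus (9) is an upper bound on $E^*_{av}$, and no smaller bound holds for all constant composition NS codes. We do not know whether the term $R_\Sigma$ can be removed from (10).

## IV. Sphere Packing Bounds in Closed Form

Theorem 1 optimizes over a function. We now give conditions under which two joint types suffice.

For $s=(s_X,s_Y)\in\{0,1\}^2$, let $E_s(R)$ be the supremum of the $E\ge0$ for which there is a $P$ such that every $V$ with $V_{XY}=P$ and $D(V)<E$ satisfies
$$I_V(X\wedge Z|Y)\ge R_X+s_XE,\qquad I_V(Y\wedge Z|X)\ge R_Y+s_YE,\qquad I(V)\ge R_\Sigma. \tag{11}$$
We call such a $P$ a *witness* for $E$. Note that $E_{00}=E_{sp}$, and that the sum rate is never shifted.

**Theorem 2.** For every DM-MAC and all positive rates,
$$E_{11}(R)\le E_{cc}(R)\le E_{ns}(R)\le E_{sp}(R).$$
If the supremum in (2) is attained at a product distribution, then $E_{cc}(R)=E_{ns}(R)=E_{sp}(R)$.

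*Proof.* For the last inequality, apply Lemma 2 at a zero of $c$ and use (10).

For the first, let $P$ be a witness for $E$ with $s=(1,1)$. Define
$$c(P)=0,\qquad c(P_X\times P_Y)=E\ \text{ if }P\ne P_X\times P_Y,\qquad c=\infty\text{ elsewhere}. \tag{12}$$
If $c(V_{XY})+D(V)<E$, then $V_{XY}=P$ and (11) holds. Take
$$A=V_{XZ}\times P_Y,\qquad A'=P\times V_Z. \tag{13}$$
Then $m(A)\le E+I_V(X\wedge Z)$ and $m(A')=0$, so (7) holds. Condition (8) follows in the same way, and (9) gives $E_{cc}\ge E$.

If $P$ is a product, then $m(A)=I_V(X\wedge Z)$, so the argument works with $s=(0,0)$. ∎

Like the scheme of [9], the spectrum (12) gives up a small part of the success probability. Here that part is $2^{-nE}$, and the shift in (11) is its cost. The next theorem says when this cost is unavoidable.

Let $R^*$ have positive coordinates, and suppose that exactly one $P^*$ makes $V^*=P^*W$ satisfy (1) at $R^*$. Such an $R^*$ is a boundary point of the union of the regions (1) over all $V=PW$. Call a user *tight* if its individual inequality in (1) is an equality for $V^*$ and $R^*$. Define

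- $\sigma=I(V^*)-R^*_\Sigma$;
- $J_Y$, the value of $I(Y\wedge Z)$ under $V^*_{XZ}P^*_{Y|X}$;
- $J_X$, the value of $I(X\wedge Z)$ under $V^*_{YZ}P^*_{X|Y}$.

Call $R^*$ *nondegenerate* if $J_u\ne\sigma$ for every tight user $u$. Set $s_u=1$ if $u$ is tight and $J_u>\sigma$, and $s_u=0$ otherwise.

**Theorem 3.** Let $R^*$ be as above and nondegenerate. Suppose that $W$ has no zero entries, or that $s\ne(0,0)$. Then, for all $R$ in a neighborhood of $R^*$,
$$E_{ns}(R)=E_{cc}(R)=E_s(R).$$

*Proof.* See Appendix A.4. ∎

In particular, suppose that $W$ is positive, $P^*$ is unique and only the sum-rate inequality is active. Then NS codes attain Haroutunian's exponent exactly near $R^*$, even when $P^*$ is not a product. At other boundary points there can be a strict loss.

**Theorem 4.** In Theorem 3, suppose that $W$ and $P^*$ have no zero entries, that $s_u=1$ for every tight user, and that $R^*_\Sigma<\max_PI(PW)$. Then there is a $\kappa>0$ such that, near $R^*$,
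$$E_{sp}(R)\ge E_{ns}(R)+\kappa E_{ns}(R)^{3/2}.$$

*Proof.* See Appendix A.5. ∎

**Example (binary adder channel).** Let $Z=X+Y$ with $X,Y\in\{0,1\}$, and let $H_b$ be the binary entropy function. Fix $q\in(1/2,2/3)$ and put $R^*=(q,H_b(q))$.

If an input distribution has $\Pr(X=Y)=a$, then
$$I(Y\wedge Z|X)=H(X\oplus Y|X)\le H_b(a),\qquad I(XY\wedge Z)=H(Z)\le a+H_b(a). \tag{14}$$
The function $a+H_b(a)$ increases on $[0,2/3]$. Hence (1) at $R^*$ forces $a=q$ and equality in (14). So $P^*$ is unique: $X$ is uniform and independent of $X\oplus Y$.

Only user $Y$ is tight, and $\sigma=0$. Also $J_Y>0$, because $Z=0$ reveals $X$ and $q\neq1/2$. Thus $s=(0,1)$.

For $R$ near $R^*$, let $a_R\in(1/2,2/3)$ solve $a_R+H_b(a_R)=R_\Sigma$. Since $D(V)<\infty$ only for $V=V_{XY}W$, Theorem 3 and (14) give
$$E_{ns}(R)=\max\{H_b(a_R)-R_Y,\ 0\}.$$
Wherever this value is positive, $E_{sp}(R)=\infty$.

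Now append to each input one bit that the channel ignores. This leaves $E_{ns}$ unchanged. The condition $X-U-Y$, $R_X\le H(X|U)$, $R_Y\le H(Y|U)$ of [1, Theorem 2] is then met by letting $U$ be the original input pair and making the new bits uniform. So that bound is also infinite at these rates, while (9) is finite. These rates lie outside the unassisted capacity region.

## V. Appendix

### A.1. Proof of Lemma 1

Fix $\mathbf z$ and take uniform messages. Let $f$, $g$ and $h$ be the probabilities that the code outputs $(\mathbf x,\mathbf y)$ and that, respectively, both estimates are right, $\hat\imath=i$, and $\hat\jmath=j$. Then (4) and (6) are immediate.

After summing over $\mathbf x$, the message $i$ is uniform and independent of $(j,\mathbf y,\hat\imath,\hat\jmath)$. This gives the second and third identities in (5). The other two are symmetric.

Conversely, define $\Pi$ to be
$$f,\qquad \frac{g-f}{M_Y-1},\qquad \frac{h-f}{M_X-1},\qquad \frac{p-g-h+f}{(M_X-1)(M_Y-1)},$$
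according as both estimates, only $\hat\imath$, only $\hat\jmath$, or neither is right. These values are nonnegative by (4), and their sum over the estimates is $p$.

By (5), the first and third expressions have the same sum over $\mathbf x$, and so do the second and fourth. Hence $\sum_{\mathbf x}\Pi$ does not depend on $i$. The condition for $j$ is symmetric. Every message pair has error probability (6). ∎

### A.2. Upper bounds in Theorem 1

Consider codes at rates $R$ with $e\le2^{-nE}$ for all large $n$. Average $p,f,g,h$ over simultaneous permutations of the coordinates of $(\mathbf x,\mathbf y,\mathbf z)$. This preserves (4)–(6) and the probabilities $p(\mathcal T_Q)$.

Put $c_n(Q)=-\frac1n\log p(\mathcal T_Q)$ on $n$-types and $c_n=\infty$ elsewhere. By the compactness theorem for $\Gamma$-convergence [11, Ch. 8], there are a subsequence and a function $c$ with two properties:

- $c(Q)\le\liminf c_n(Q_n)$ whenever $Q_n\to Q$;
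- every $Q$ is the limit of some $Q_n$ with $c_n(Q_n)\to c(Q)$.

Since $\min c_n\le\frac1n\log K$, the function $c$ is a spectrum. For constant composition codes, we first pass to a subsequence on which the compositions converge. Then $c$ has fixed marginals.

Let $c(V_{XY})+D(V)<E$. We show that $V$ is covered.

Choose $Q_n\to V_{XY}$ as in the second property. Round the rows of $V_{Z|XY}$ without enlarging their supports, using the rows of $W$ where $V_{XY}$ vanishes. This gives $n$-types $V_n\to V$ with input marginal $Q_n$ and $D(V_n)\to D(V)$.

By (3), the probability of $\mathcal T_{V_n}$ exceeds $2e$ for large $n$. The ratio $f/p$ is constant on this class, so (6) gives $f\ge p/2$ there.

Fix $\mathbf z$ of type $(V_n)_Z$. Sum the first identity of (5) over all $\mathbf x$ whose joint type with $\mathbf z$ is $(V_n)_{XZ}$. It follows that some type $A_n$ with $(A_n)_{XZ}=(V_n)_{XZ}$ satisfies
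$$p(A_n(\mathbf z))\ge g(A_n(\mathbf z))\ge\frac{M_Y}{2K}\,p(V_n(\mathbf z)).$$
Next, sum the second identity of (5) over all $\mathbf y$ whose joint type with $\mathbf z$ is $(A_n)_{YZ}$. Some type $A'_n$ with $(A'_n)_{YZ}=(A_n)_{YZ}$ satisfies
$$p(A'_n(\mathbf z))\ge\frac{M_X}{K}\,g(A_n(\mathbf z))\ge\frac{M_XM_Y}{2K^2}\,p(V_n(\mathbf z)).$$

Let $(A,A')$ be a limit point of $(A_n,A'_n)$. By (3) and the first property of $c$, it satisfies (7). Condition (8) is symmetric. Hence $E(c,R)\ge E$. ∎

### A.3. Lower bounds in Theorem 1

Let $c$ be a spectrum with $c(P)=0$, and let $0<E<E(c,R)$. We treat two cases together:

- **Case (i):** $E<R_\Sigma$.
- **Case (ii):** $c$ has fixed marginals.

Fix $\delta>0$ with $4\delta<\min\{R_X,R_Y\}$. In case (i), also require $3\delta<R_\Sigma-E$. Put
$$M_X=\lfloor2^{n(R_X-3\delta)}\rfloor,\qquad M_Y=\lfloor2^{n(R_Y-3\delta)}\rfloor.$$
We construct codes of these sizes with $e\le\mathrm{poly}(n)2^{-nE}$. In case (ii) they have constant composition. Letting $\delta\to0$ slowly with $n$ then proves the theorem.

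**Step 1: a Lipschitz spectrum.** Let $w$ be the smallest positive entry of $W$. Choose $\lambda\ge\log(1/w)$ so large that $I(\cdot)$ varies by at most $\delta/3$ over distances at most $E/\lambda$. Define
$$\bar c(Q)=\min\Big\{E,\ \inf_{Q^\circ}\big[c(Q^\circ)+\lambda d(Q,Q^\circ)\big]\Big\},\qquad \bar m(V)=\bar c(V_{XY})+I(V).$$
Then $\bar c$ is Lipschitz and $\bar c(P)=0$. Call $V$ *required* if $\bar c(V_{XY})+D(V)<E$.

We claim that a required $V$ satisfies (7) and (8) for $\bar m$, with $\delta$ added to the right side of each inequality.

Put $Q=V_{XY}$. Choose $Q^\circ$, at distance $\tau$ from $Q$, such that
$$c(Q^\circ)+\lambda\tau\le\bar c(Q)+\delta/3,\qquad c(Q^\circ)+\lambda\tau+D(V)<E.$$
In particular $\tau\le E/\lambda$. Let $V^\circ=Q^\circ V_{Z|XY}$, using the rows of $W$ where $Q$ vanishes. Then $d(V,V^\circ)=\tau$. Each row has divergence at most $\log(1/w)$, so $D(V^\circ)\le D(V)+\lambda\tau$. Hence $V^\circ$ is covered under $c$. Let $A^\circ,A'^\circ$ satisfy (7) for it.

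Obtain $A$ from $A^\circ$ by keeping $Y$ and changing $(X,Z)$ through a maximal coupling of $V^\circ_{XZ}$ with $V_{XZ}$. Obtain $A'$ from $A'^\circ$ by keeping $X$ and changing $(Y,Z)$ through a maximal coupling of $A^\circ_{YZ}$ with $A_{YZ}$. Each distribution moves by at most $\tau$. Therefore
$$\bar m(A)\le m(A^\circ)+\lambda\tau+\delta/3\le m(V^\circ)-R_Y+\lambda\tau+\delta/3\le\bar m(V)-R_Y+\delta.$$
The same computation applies to $A'$, $B$ and $B'$, which proves the claim. In case (ii), this construction also gives $A_Y=P_Y$ and $B_X=P_X$.

**Step 2: chains of types.** Let $P_n$ be an $n$-type within $O(1/n)$ of $P$. In case (i), call every $n$-type *admissible*. In case (ii), call an $n$-type admissible if its $X$ and $Y$ marginals are those of $P_n$.

We round distributions as follows. Take sequences whose joint type is within $O(1/n)$ of the target, and alter $O(1)$ letters, first in $\mathbf z$ and then separately in $\mathbf x$ and $\mathbf y$. In this way we can prescribe the $XZ$ type (or only the $X$ type) and the $YZ$ type (or only the $Y$ type). The prescribed types must agree on $Z$ and be within $O(1/n)$ of the target's marginals. Rounding changes $\bar m$ by $o(1)$, uniformly.

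For large $n$ and every required admissible $V$, we find admissible types $A,B,T_0,\dots,T_N,L_1,\dots,L_N$, with $N\le n$, such that
$$A_{XZ}=V_{XZ},\quad B_{YZ}=V_{YZ},\quad (T_0)_{YZ}=A_{YZ},\quad (T_N)_{XZ}=B_{XZ},$$
$$(L_j)_{YZ}=(T_{j-1})_{YZ},\qquad (L_j)_{XZ}=(T_j)_{XZ}, \tag{15}$$
and
$$\bar m(A)\le\bar m(V)-R_Y+2\delta,\qquad \bar m(B)\le\bar m(V)-R_X+2\delta,$$
$$\bar m(T_j)\le\bar m(V)-R_\Sigma+2\delta,\qquad \bar m(L_j)\le\bar m(V)-\delta. \tag{16}$$

Take $A$ and $B$ to be roundings of the distributions from Step 1. By the bounds on $\bar m(A')$ and $\bar m(B')$,
$$0\le\max\{I_A(Y\wedge Z),\,I_B(X\wedge Z)\}\le\bar m(V)-R_\Sigma+\delta+o(1). \tag{17}$$

In case (i), take $N=2$. Let $T_0,T_1,T_2$ be roundings of $A'$, $P\times V_Z$ and $B'$. Let $L_1,L_2$ be roundings of $P_X\times A_{YZ}$ and $B_{XZ}\times P_Y$. The bound on $\bar m(T_j)$ follows from Step 1 and (17). The bound on $\bar m(L_j)$ follows from (17), because $\bar c\le E<R_\Sigma-3\delta$.

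In case (ii), take $N=n$ and consider the segment from $A_{YZ}(P_n)_{X|Y}$ to $B_{XZ}(P_n)_{Y|X}$. All its points have input marginal $P_n$ and output marginal $V_Z$. Mutual information is convex in the channel, so (17) bounds $I(\cdot)$ on the whole segment. Let $T_j$ round the point with parameter $j/n$. Consecutive $T_j$ are within $O(1/n)$ of each other, so $L_j$ can be chosen within $O(1/n)$ of $T_j$. Since $\bar c(P_n)=O(1/n)$, this gives (16).

**Step 3: perturbations that preserve (5).** Let $p$ be permutation invariant, with $p(\mathcal T_Q)$ proportional to $2^{-n\bar c(Q)}$ on admissible types and zero on the others. The normalizing sum lies between a positive constant and $K$. By (3), $p(T(\mathbf z))\doteq2^{-n\bar m(T)}$ for admissible $T$.

Fix $\mathbf z$. Put $(\mu_1,\mu_2,\mu_3)=(M_X,M_XM_Y,M_Y)$ and write
$$g=\frac{p+\Phi^1}{\mu_1},\qquad f=\frac{p+\Phi^2}{\mu_2},\qquad h=\frac{p+\Phi^3}{\mu_3}.$$
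Then (5) becomes the homogeneous system
$$\sum_{\mathbf x}\Phi^1=0,\quad \sum_{\mathbf y}\Phi^1=\sum_{\mathbf y}\Phi^2,\quad \sum_{\mathbf x}\Phi^2=\sum_{\mathbf x}\Phi^3,\quad \sum_{\mathbf y}\Phi^3=0. \tag{18}$$

Let $[T]$ be the uniform distribution on $T(\mathbf z)$. Its $\mathbf x$ marginal depends only on $T_{XZ}$, and its $\mathbf y$ marginal only on $T_{YZ}$. Hence (18) is solved by
$$\alpha(T,T')=([T]-[T'])\,(1,1,0)\quad\text{if }T_{YZ}=T'_{YZ},$$
$$\beta(T,T')=([T]-[T'])\,(0,1,1)\quad\text{if }T_{XZ}=T'_{XZ}.$$

Let $\mathcal G$ be the set of required admissible types whose $Z$ marginal is the type of $\mathbf z$. For $V\in\mathcal G$, put
$$\Lambda=\sum_{j=0}^N[T_j]-\sum_{j=1}^N[L_j].$$
By (15), the marginals telescope: $\Lambda$ has the $\mathbf x$ marginal of $[T_0]$ and the $\mathbf y$ marginal of $[T_N]$. Consequently each of the following solves (18):
$$C_{V,1}=\alpha(V,B),\qquad C_{V,3}=\beta(V,A),$$
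$$C_{V,2}=\big([A]-[T_0],\ [V]-\Lambda,\ [B]-[T_N]\big)+\sum_{j=1}^N\Big(\frac2{M_Y}\alpha(L_j,T_{j-1})+\frac2{M_X}\beta(L_j,T_j)\Big).$$

Expand $\mu_k\,p(V(\mathbf z))\,C_{V,k}$ into multiples of the distributions $[T]$. Its *main term* is the displayed multiple of $[V]$ in coordinate $k$. This term equals $\mu_kp$ on $V(\mathbf z)$.

To bound the other terms, note that by (16) and the choice of $M_X$ and $M_Y$, each of
$$\frac{M_Y\,p(V(\mathbf z))}{p(A(\mathbf z))},\quad \frac{M_X\,p(V(\mathbf z))}{p(B(\mathbf z))},\quad \frac{M_XM_Y\,p(V(\mathbf z))}{p(T_j(\mathbf z))},\quad \frac{p(V(\mathbf z))}{p(L_j(\mathbf z))},\quad \frac1{M_X},\quad\frac1{M_Y}$$
is at most $\eta=\mathrm{poly}(n)2^{-n\delta}$. Thus the following hold pointwise:

- every negative term has magnitude at most $2\eta p$;
- every positive term in coordinate $l$, other than the main term, is at most $2\eta\mu_lp$.

Over all $(V,k)$ there are only $O(nK)$ terms.

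**Step 4: the code.** Set
$$\Phi=\sum_{V\in\mathcal G}\sum_{k=1}^3a_{V,k}\,\mu_k\,p(V(\mathbf z))\,C_{V,k}.$$
We choose the coefficients so that $f=g=h=p$ on $V(\mathbf z)$ for every $V\in\mathcal G$.

All the functions involved are constant on each $V(\mathbf z)$. After division by $p$, the requirement is therefore a square linear system
$$a_{V,k}+(Ha)_{V,k}=1-1/\mu_k,$$
where the matrix $H$ collects the non-main terms. By Step 3, its absolute row sums are $O(nK\eta)=o(1)$. So the system has a solution, and $a_{V,k}=1+o(1)>0$ uniformly.

It remains to check (4) outside these sets. No main term appears there, and the negative terms total $o(1)p$. Hence $f\ge0$. Also $g$ and $h$ are at most $o(1)p$, so $g+h-f\le p$.

Let $\Phi^l_+$ be the sum of the positive terms in coordinate $l$. Outside the sets $V(\mathbf z)$ with $V\in\mathcal G$, only the $[L_j]$ contribute to $\Phi^2_+$. In $C_{V,2}$, their coefficients in the three coordinates are
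$$\frac2{M_Y},\qquad 1+\frac2{M_X}+\frac2{M_Y}\le2,\qquad \frac2{M_X}.$$
Therefore $\Phi^2_+\le M_Y\Phi^1_+$ and $\Phi^2_+\le M_X\Phi^3_+$. It follows that
$$f\le\frac{p+\Phi^2_+}{M_XM_Y}\le\frac{p/2+\Phi^1_+}{M_X}\le g,$$
and likewise $f\le h$. All these estimates are uniform in $\mathbf z$.

Lemma 1 now gives an NS code, of constant composition in case (ii). In (6), only types that are not required contribute. By (3), each contributes at most $\mathrm{poly}(n)2^{-nE}$. ∎

### A.4. Proof of Theorem 3

Let $\|R-R^*\|_\infty\le\epsilon$ and $0<E<\epsilon$. Compactness, the uniqueness of $P^*$ and Pinsker's inequality give the following fact.

$(*)$ Suppose that $QW$ satisfies (1) up to an additive $\epsilon$, that $V_{XY}=Q$, and that $D(V)\le\epsilon$. Then $Q\to P^*$ and $V\to V^*$ as $\epsilon\to0$, uniformly over these choices.

*Lower bound.* Let $P$ be a witness for $E$ in (11), and use the spectrum (12). Since $PW$ satisfies (1), fact $(*)$ applies to every $V$ with $V_{XY}=P$ and $D(V)<E$. We verify (7) for small $\epsilon$. Condition (8) is symmetric.

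If $s_Y=1$, or if $Y$ is not tight, then $I_V(Y\wedge Z|X)\ge R_Y+E$. So the choice (13) works.

Otherwise $J_Y<\sigma$. Take $A=V_{XZ}P_{Y|X}$ and $A'=A_{YZ}P_{X|Y}$, both of which have input marginal $P$. Then $m(A)=I_V(X\wedge Z)\le m(V)-R_Y$. Moreover $m(A')=I_A(Y\wedge Z)\to J_Y$, whereas $m(V)-R_\Sigma\to\sigma$. So (7) holds again.

By (9), $E_{cc}(R)\ge E$.

*Upper bound.* Suppose that $E<E_{ns}(R)$. By (10), some spectrum has $E(c,R)>E$. Let $c(P)=0$. If $c(Q)<E$, then $QW$ is covered, so $(*)$ applies to $Q$ by Lemma 2.

Let $V_{XY}=P$ and $D(V)<E$. Then $V$ is covered, and so it satisfies (1). Suppose that $s_Y=1$. By (7),
$$c(A_{XY})+I_A(Y\wedge Z|X)\le I_V(Y\wedge Z|X)-R_Y,\qquad I_A(Y\wedge Z)\le I(V)-R_\Sigma. \tag{19}$$

Assume that $c(A_{XY})<E$ can occur for arbitrarily small $\epsilon$. By $(*)$, a limit point $A^*$ has $A^*_{XY}=P^*$ and $A^*_{XZ}=V^*_{XZ}$. Since $Y$ is tight, (19) gives $I_{A^*}(Y\wedge Z|X)=0$ and $I_{A^*}(Y\wedge Z)\le\sigma$. The first relation means that $A^*=V^*_{XZ}P^*_{Y|X}$. The second then says that $J_Y\le\sigma$, a contradiction.

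Hence $c(A_{XY})\ge E$ for small $\epsilon$, and (19) gives $I_V(Y\wedge Z|X)\ge R_Y+E$. The same argument applies to $X$. So $P$ is a witness for $E$.

*Conclusion.* For some fixed $\epsilon>0$, we have shown that, near $R^*$,
$$\min\{E_{ns},\epsilon\}=\min\{E_{cc},\epsilon\}=\min\{E_s,\epsilon\}.$$
It suffices to show that $E_s(R)\to0$ as $R\to R^*$. Otherwise a fixed $E>0$ has witnesses along a sequence $R\to R^*$, and these witnesses tend to $P^*$.

If some $s_u=1$, then (11) for $V=PW$ contradicts the tightness of $u$ in the limit.

If $W$ has no zero entries, mix each row with the uniform distribution, using a fixed weight $t>0$ so small that every row divergence is below $E$. By convexity, each information in (1) is then at most $1-t$ times its value under $W$. In the limit, $V^*$ satisfies (1) at $R^*/(1-t)$. So every input distribution near $P^*$ satisfies (1) at $R^*$, which contradicts uniqueness. ∎

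### A.5. Proof of Theorem 4

Let $R$ be near $R^*$, and let $P$ be a witness for some $E\in(0,E_s(R))$. By Appendix A.4, $E$ is small and $P$ is near $P^*$. Let $P^+$ attain $C=\max_QI(QW)$. For small constants $a,b>0$, put
$$t=aE,\qquad v=b\sqrt E,\qquad P'=(1-t)P+tP^+.$$

Let $U$ be any channel with $D(P'U)<(1+v)(1-t)E$. Then $D(PU)<(1+v)E$. By convexity, the channel $U^\circ=(U+vW)/(1+v)$ has $D(PU^\circ)<E$. So $PU^\circ$ satisfies (11).

The entries of $P$ are bounded below, so Pinsker's inequality gives $U-W=O(\sqrt E)$. Hence $U-U^\circ=O(bE)$.

The informations in (1) are Lipschitz near the positive distribution $V^*$. Passing from $PU^\circ$ to $P'U$ therefore changes each of them by $O((a+b)E)$. A tight user has margin $E$ in (11), and any other user has a constant margin. So $P'U$ satisfies both individual inequalities in (1) when $a$ and $b$ are small.

For the sum rate, concavity in the input distribution gives
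$$I(P'U)\ge(1-t)I(PU)+tI(P^+U)\ge R_\Sigma-O(bE)+aE\,(C-R_\Sigma-o(1)).$$
This is at least $R_\Sigma$ when $b$ is small compared with $a$.

Thus $P'U$ satisfies (1), and for $R$ close enough to $R^*$,
$$E_{sp}(R)\ge(1+b\sqrt E)(1-aE)E\ge E+\tfrac b2E^{3/2}.$$
Now let $E\uparrow E_s(R)=E_{ns}(R)$. If $E_s(R)=0$, the claim is trivial. ∎

## References

[1] A. Nazari, S. S. Pradhan and A. Anastasopoulos, "A new upper bound on the average error exponent for multiple-access channels," arXiv:1010.1322, 2010.

[2] E. A. Haroutunian, "Lower bound for the error probability of multiple-access channels," *Problemy Peredachi Informatsii*, vol. 11, pp. 23–36, 1975.

[3] A. Nazari, S. S. Pradhan and A. Anastasopoulos, "A new sphere-packing bound for maximal error exponent for multiple-access channels," arXiv:0803.3645, 2008.

[4] Y.-S. Liu and B. L. Hughes, "A new universal random coding bound for the multiple-access channel," *IEEE Trans. Inf. Theory*, vol. 42, 1996.

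[5] E. Haim, Y. Kochman and U. Erez, "Distributed structure: Joint expurgation for the multiple-access channel," arXiv:1207.1345, 2012.

[6] W. Matthews, "A linear program for the finite block length converse of Polyanskiy–Poor–Verdú via nonsignaling codes," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[7] Y. Polyanskiy, "Saddle point in the minimax converse for channel coding," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[8] O. Fawzi and P. Fermé, "Multiple-access channel coding with non-signaling correlations," *IEEE Trans. Inf. Theory*, vol. 70, 2024.

[9] Y. Yao and S. A. Jafar, "The capacity region of the multiple access channel with non-signaling assistance," arXiv:2608.13860, 2026.

[10] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed., Cambridge University Press, 2011.

[11] G. Dal Maso, *An Introduction to Γ-Convergence*, Birkhäuser, 1993.
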